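\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\sE}{\mathsf E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\barV}{\overline V}
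\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title[Sharp batch thresholds for particle MFVI]{Sharp Batch-Size Thresholds for the Long-Run Consistency of Particle Mean-Field Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the finite-batch particle algorithm for mean-field variational inference (PAVI) settles at a global minimizer of a nonconvex problem. Let the particle number $N$ tend to infinity and the step size $h$ to zero, and let $B$ be the batch size. The invariant law concentrates on the global minimizers for every smooth potential with uniformly bounded curvature defect if and only if
\[
\frac{N^{3/2}h}{B\log N}\longrightarrow0 .
\]
For potentials with bounded cross-coordinate forces, the exact condition is $Nh/B\to0$. Under these conditions the invariant law satisfies a large deviation principle whose rate function is the variational objective. No nondegeneracy of the stationary points is assumed. When the conditions fail, a four-dimensional Gaussian with a narrow spike is a counterexample, so adding particles can destroy consistency. The same example shows that the known residual $\sqrt{\beta/\alpha}$ has the correct order for large defect $\beta$. The cause is that all particles share one batch. Replacing the batch by random shuffles of the particle array restores consistency for all $N\to\infty$ and $h\to0$, with $N$ gradient evaluations per step.
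\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Given a density $p\propto e^{-V}$ on $\R^m$, mean-field variational inference (MFVI) looks for the product measures $q$ that minimize $\KL(q\|p)$. We denote the set of global minimizers by $\cM$. When $V$ is not convex, the first-order conditions of this problem may have further solutions with much larger objective values.

The particle algorithm PAVI of Du, Wang, Zhang, and Zhong \cite{DWZZ} represents each marginal by $N$ particles. At every iteration it draws $B$ points from the current product empirical law $q_{X_n}$, estimates the drift of all particles from these points, and takes a Langevin step of size $h$. The analysis in \cite{DWZZ} concerns strongly convex $V$. Nguyen and Vu \cite{NV} extended it to potentials with bounded Hessian and uniformly bounded curvature defect, that is,
\begin{equation}\label{eq:defect}
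\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge\alpha|x-y|^2-\beta,
\qquad x,y\in\R^m .
\end{equation}
For such potentials and small $h$ the iterates form an ergodic Markov chain, so the long-run error
\begin{equation}\label{eq:err}
\Err(N,h,B)=\lim_{n\to\infty}\bigl(\E\dist_{\cW}^2(q_{X_n},\cM)\bigr)^{1/2}
\end{equation}
exists and does not depend on the initialization. By \cite[Corollary~7.6]{NV}, it is at most $\sqrt{12\beta/\alpha}+o(1)$ as $N\to\infty$ and $h\to0$. This leaves open which state the algorithm selects. The chain escapes from every local minimizer in finite time, so one might expect the residual to disappear. We ask whether it does.

Our principal result, Theorem~\ref{thm:main}, gives an exact answer. For any sequence of parameters with $N\to\infty$ and $h\to0$,
\begin{equation}\label{eq:intro-general}
\Err(N,h,B)\to0\ \text{ for all such }V
\quad\Longleftrightarrow\quad
\frac{N^{3/2}h}{B\log N}\to0 .
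\end{equation}
Say that $V$ has bounded coupling if the force on each coordinate changes by a bounded amount when the other coordinates vary. The Gaussian mixture and the benchmark in \cite{NV} are of this kind. For this subclass,
\begin{equation}\label{eq:intro-bounded}
\Err(N,h,B)\to0\ \text{ for all such }V
\quad\Longleftrightarrow\quad
\frac{Nh}{B}\to0 .
\end{equation}
In each case the condition on the right yields a large deviation principle for the invariant law, with speed $N$ and rate function $\KL(\cdot\|p)$ minus its minimum over product laws (Theorem~\ref{thm:ldp}).

These conditions are upper bounds on the number of particles. With $B=1$, the choice $N\asymp h^{-2/3}$ is consistent for every potential in the class, whereas $N\asymp h^{-3/4}$ is not. The conditions cannot be read off from mean-square estimates. In those the batch contributes a term of order $\sqrt{h/B}$, and reducing it even to $N^{-1/2}$ requires only $B\asymp Nh$.

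The two scales can be understood as follows. The Gaussian noises of the particles are independent, so they produce a macroscopic fluctuation with probability about $e^{-cN}$. The batch is common to all particles, and only $B/h$ points are drawn per unit time. An atypical run of batches therefore has probability about $e^{-cB/h}$, which suggests \eqref{eq:intro-bounded}. Unbounded coupling allows a cheaper fluctuation. A single particle moves to distance $w$ and is then sampled about $B/(hw)$ times, which displaces whole marginals by a distance of order one. The logarithmic cost is
\[
w^2+\frac{B\log N}{hw}.
\]
Its minimum over $w$ has order $(B\log N/h)^{2/3}$, and comparison with $N$ suggests \eqref{eq:intro-general}. We make both mechanisms rigorous for a Gaussian target with a narrow spike. Neither is available if the particles are instead grouped at random into $N$ points of $\R^m$ at each step. We prove that this shuffled scheme is consistent with no relation between $N$ and $h$.

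For sufficiency we compare PAVI with a reversible diffusion on $\R^{mN}$. The mixing time may be exponential in $N$, while $h$ may tend to zero arbitrarily slowly, so discretization errors cannot be summed up to the mixing time. We compare the two processes only on bounded time intervals, at the scale $e^{o(N)}$. The defect inequality turns $\ell^1$ closeness into $\ell^2$ closeness, which makes this comparison uniform over compact sets of initial states. The balance of stationary probability fluxes then shows that the two invariant laws have the same rate function. This last step requires regularity of the set of stationary points, and we show that it is locally a finite-dimensional real-analytic set although $V$ is only $C^2$.

Several earlier works are close to ours. Lacker \cite{L} showed that the limit points of the continuum dynamics behind PAVI solve the first-order conditions; these points need not be minimizers. For coordinate ascent, see \cite{AL,LZ} under log-concavity and \cite{CCP} for local contraction. Another particle scheme for MFVI appears in \cite{TTK}. The selection of metastable states by small noise is the subject of Freidlin--Wentzell theory \cite{FW}, developed for mean-field systems in \cite{DG,BS}. Azizian, Iutzeler, Malick, and Mertikopoulos \cite{AIMM} used it to show that stochastic gradient descent need not favor the global minimum. They work in fixed dimension with sub-Gaussian noise, and they assume that the critical set has finitely many smoothly connected components. Here the dimension diverges, two noises compete, and the lack of a uniform sub-Gaussian bound determines the threshold. Guillin, Le Bris, and Monmarch\'e \cite{GLM} showed in two models that random batches lower the critical temperature of an effective mean-field dynamics. In their diffusion model the shift vanishes with the step size, whereas the failure found here persists as $h\to0$ and $B\to\infty$.

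We also borrow several ideas. Taking large deviation limits in flux balance equations is due to Puhalskii \cite{Pu}. The reduction of an analytic problem to finite dimensions is the one used by Simon \cite{Si}. Our martingale estimate is a moment version of the Bennett-type bounds of Pinelis \cite{Pi}. The shuffled scheme is the random batch method of Jin, Li, and Liu \cite{JLL} with one particle of each coordinate in every batch.

Section~\ref{sec:setting} defines the schemes, and Section~\ref{sec:comparison} compares them with the diffusion. Section~\ref{sec:stationary} studies the stationary set. Section~\ref{sec:ldp} proves the large deviation principle. Section~\ref{sec:spike} analyzes the spike benchmark, Section~\ref{sec:main} derives the thresholds, and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app} collects auxiliary facts.

\section{MFVI and the particle schemes}\label{sec:setting}

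We work with the class of potentials introduced in \cite{NV} and with one subclass.

\begin{definition}
A potential $V\in C^2(\R^m)$ is admissible if $\|\nabla^2V\|_{\mathrm{op}}\le L$ and \eqref{eq:defect} holds, for some $L,\alpha>0$ and $\beta\ge0$. It has bounded coupling if, in addition,
\[
\sup\bigl\{|\partial_iV(x)-\partial_iV(y)|:\ i\in[m],\ x,y\in\R^m,\ x_i=y_i\bigr\}<\infty .
\]
A schedule is a sequence of parameters $(N,h,B)$ with $N\to\infty$ and $h\to0$.
\end{definition}

Throughout, $V$ is admissible; in particular $\alpha\le L$. We suppress the index of a schedule, and unlabeled limits and the word ``eventually'' refer to that index. Constants $c,C>0$ never depend on $(N,h,B)$. We write $C_V$ for constants that depend only on $V$.

Let $\sE$ be the Polish space of product laws $q=q^1\otimes\dots\otimes q^m$ with finite first moment, with the metric
\[
d(q,\tilde q)=\sum_{i=1}^m\mathcal W_1(q^i,\tilde q^i).
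\]
The closed $\eps$-neighborhood of $A\subset\sE$ is denoted by $A^\eps$. The sets $\cK_R=\{q:1+\int|z|^2\dd q\le R\}$ are compact.

Write $z[i\leftarrow x]$ for the vector $z$ with $i$-th entry replaced by $x$, and set $\barV_i(x,q)=\int V(z[i\leftarrow x])\,q(\mathrm dz)$ for $q$ with finite second moment. Admissibility gives
\begin{equation}\label{eq:projected}
\begin{gathered}
|\barV_i'(x,q)-\barV_i'(y,\tilde q)|\le L\bigl(|x-y|+d(q,\tilde q)\bigr),\\
\bigl(\barV_i'(x,q)-\barV_i'(y,q)\bigr)(x-y)\ge\alpha|x-y|^2-\beta .
\end{gathered}
\end{equation}
The \emph{stationary set} $\cS$ consists of the product laws $a$ with finite second moment such that $a^i\propto e^{-\barV_i(\cdot,a)}$ for every $i$. By \cite[Section~3]{NV}, we have $V(x)\ge\alpha|x|^2/8-C_V$ and $\emptyset\ne\cM\subset\cS$.

Let $\Phi_tq$ be the law at time $t$ of the independent-projection diffusion
\begin{equation}\label{eq:MV}
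\mathrm d\overline Y^i_t=-\barV_i'(\overline Y_t^i,\Phi_tq)\dd t+\sqrt2\dd W^i_t,\qquad \overline Y_0\sim q .
\end{equation}
This flow is well defined on product laws with finite second moment and fixes every point of $\cS$ \cite[Section~4]{NV}. Synchronous coupling and \eqref{eq:projected} give
\begin{equation}\label{eq:flow-lip}
d(\Phi_tq,\Phi_t\tilde q)\le e^{C_Vt}d(q,\tilde q).
\end{equation}

\subsection{Arrays and their energy}

For $x\in\R^{m\times N}$, let $q_x=\bigotimes_i\bigl(N^{-1}\sum_j\delta_{x^{i,j}}\bigr)$ and
\[
\|x\|^2=\frac1N\sum_{i,j}|x^{i,j}|^2,\qquad
\|x\|_1=\frac1N\sum_{i,j}|x^{i,j}|,\qquad
\Psi(x)=1+\|x\|^2 .
\]
Inner products of arrays carry the same factor $1/N$, whereas $\nabla$ and $\Delta$ are the Euclidean gradient and Laplacian. We have $d(q_x,q_y)\le\|x-y\|_1\le\sqrt m\|x-y\|$. If all rows are sorted, then $d(q_x,q_y)=\|x-y\|_1$ and $\cW(q_x,q_y)=\|x-y\|$.

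For a tuple $\sigma=(\sigma_1,\dots,\sigma_m)$ of permutations of $[N]$, define
\[
H_\sigma(x)=\sum_{j=1}^NV\bigl(x^{1,\sigma_1(j)},\dots,x^{m,\sigma_m(j)}\bigr),
\qquad
H(x)=N\int V\dd q_x .
\]
Then $H$ is the average of $H_\sigma$ over all $\sigma$, and $\partial_{i,j}H(x)=\barV_i'(x^{i,j},q_x)$.

The assumptions on $V$ pass to these energies with constants independent of $N$.

\begin{lemma}\label{lem:drift}
Let $f=\nabla H$ or $f=\nabla H_\sigma$. Then $f$ is $L$-Lipschitz for $\|\cdot\|$ and $\sqrt mL$-Lipschitz for $\|\cdot\|_1$, and
\begin{equation}\label{eq:array-defect}
\langle f(x)-f(y),x-y\rangle\ge\alpha\|x-y\|^2-\min\bigl\{\beta,\sqrt{2L\beta}\,\|x-y\|_1\bigr\}.
\end{equation}
Moreover, for $h$ below a constant depending only on $V$,
\begin{equation}\label{eq:drift-step}
\tfrac12\Psi(x)\le\Psi(x-hf(x))\le(1-\alpha h)\Psi(x)+C_Vh .
\end{equation}
\end{lemma}

\begin{proof}
For $u,v\in\R^m$,
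\[
\alpha|u-v|^2-\langle\nabla V(u)-\nabla V(v),u-v\rangle
\le\min\{\beta,2L|u-v|^2\}\le\sqrt{2L\beta}\,|u-v| .
\]
The map $\nabla H_\sigma$ applies $\nabla V$ to $N$ disjoint groups of entries. Summing over the groups gives \eqref{eq:array-defect} and the Lipschitz bounds for $\nabla H_\sigma$, and averaging gives them for $\nabla H$. Since $\|f(0)\|=|\nabla V(0)|$, we obtain $\|f(x)\|^2\le C_V\Psi(x)$ and $\langle f(x),x\rangle\ge\frac34\alpha\|x\|^2-C_V$. Expanding the square proves \eqref{eq:drift-step}.
\end{proof}

\subsection{The three dynamics}

Let $\xi_n$ be independent standard Gaussian arrays. At step $n$, PAVI draws $z_{n,1},\dots,z_{n,B}$ from $q_{X_n}$, choosing a uniform index independently for each sample and each row. It then sets
\begin{equation}\label{eq:pavi}
X_{n+1}^{i,j}=X_n^{i,j}-\frac hB\sum_{b=1}^B\partial_iV\bigl(z_{n,b}[i\leftarrow X_n^{i,j}]\bigr)+\sqrt{2h}\,\xi_n^{i,j}.
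\end{equation}
The \emph{shuffled scheme} draws a fresh uniform tuple $\sigma(n)$ and sets
\begin{equation}\label{eq:shuffle}
X_{n+1}=X_n-h\nabla H_{\sigma(n)}(X_n)+\sqrt{2h}\,\xi_n .
\end{equation}
It evaluates $mN$ partial derivatives per step, as does a direct implementation of \eqref{eq:pavi} with $B=1$. Both schemes will be compared with the diffusion
\begin{equation}\label{eq:Y}
\mathrm dY_t=-\nabla H(Y_t)\dd t+\sqrt2\dd W_t,
\end{equation}
whose invariant law is $\pi\propto e^{-H}$. All three dynamics commute in law with relabelings within rows, so their product empirical laws are Markov processes.

The drift estimate in \eqref{eq:pavi} equals $\nabla H(X_n)+B^{-1}\sum_b\zeta_{n,b}$, where the $\zeta_{n,b}$ are independent and centered given $X_n$. Each entry of $\zeta_{n,b}$ is at most $L(|z_{n,b}|+\|X_n\|)$ in absolute value. Also $\E[|z_{n,b}|^2\mid X_n]=\|X_n\|^2$ and $|z_{n,b}|\le\sqrt N\|X_n\|$. Hence
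\begin{equation}\label{eq:zeta}
\E\bigl[\|\zeta_{n,b}\|^2\mid X_n\bigr]\le C_V\Psi(X_n),
\qquad
\|\zeta_{n,b}\|\le C_V\,\omega\,\Psi(X_n)^{1/2},
\end{equation}
where $\omega=\sqrt N$ in general and one may take $\omega=1$ under bounded coupling.

These bounds justify the definition of the long-run error.

\begin{lemma}\label{lem:ergodic}
For $h$ below a constant depending only on $V$, each scheme has a unique invariant law $\mu$. If $\E\Psi(X_0)<\infty$ and $|g|\le C\Psi$, then $\E g(X_n)\to\int g\dd\mu$ as $n\to\infty$. In particular, $\Err^2=\int\dist_{\cW}^2(q_x,\cM)\,\mu(\mathrm dx)$.
\end{lemma}

\begin{proof}
By \eqref{eq:drift-step} and \eqref{eq:zeta}, $\E_x\Psi(X_1)\le(1-\alpha h/2)\Psi(x)+C_Vh$. The transition law is a finite mixture of Gaussians with covariance $2hI$ and locally bounded means, so bounded sets satisfy a minorization condition. Harris' theorem \cite[Chapters~15--16]{MT} applies.
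\end{proof}

\section{Moments and finite-time comparison}\label{sec:comparison}

We control exponentially small probabilities by moments of growing order. For integers $k$ with $2\le k\le N$, which may vary along the schedule, consider the condition
\begin{equation}\label{eq:Ck}
\frac{kh}B\exp\Bigl(\lambda\frac{k\omega h}B\Bigr)\longrightarrow0
\qquad\text{for every }\lambda>0 .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $X$ be the shuffled scheme, or PAVI under \eqref{eq:Ck}. Eventually, for all $x$ and $t$,
\begin{equation}\label{eq:one-step}
\bigl(\E_x\Psi(X_1)^k\bigr)^{1/k}\le(1-\alpha h/2)\Psi(x)+C_Vh,
\qquad
\bigl(\E_x\Psi(Y_t)^k\bigr)^{1/k}\le\Psi(x)+C_V,
\end{equation}
and
\begin{equation}\label{eq:stationary-moments}
\|\Psi\|_{L^k(\mu)}+\|\Psi\|_{L^k(\pi)}+\iint|z|^4\,q_x(\mathrm dz)\,\mu(\mathrm dx)\le C_V .
\end{equation}
\end{lemma}

\begin{proof}
Split a step into its drift, batch, and Gaussian parts. The drift part is controlled by \eqref{eq:drift-step}. For PAVI, add the $B$ batch errors one at a time to $S_0=x-h\nabla H(x)$. By \eqref{eq:zeta} and the lower bound in \eqref{eq:drift-step}, Lemma~\ref{lem:martingale} applies with $c=1$, $a=C_V\omega h/B$, and $v=C_Vh^2/B^2$. Under \eqref{eq:Ck} it shows that the batch multiplies the $L^k$ norm of $\Psi$ by at most $e^{o(h)}$.

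Since $k\le N$, we have $\Delta\Psi^k\le(2m+4)k\Psi^{k-1}$. By It\^o's formula and H\"older's inequality, the Gaussian part increases the $L^k$ norm of $\Psi$ by at most $(2m+4)h$. This proves the first estimate in \eqref{eq:one-step}. Iterating it with Minkowski's inequality and letting $n\to\infty$ bounds $\|\Psi\|_{L^k(\mu)}$. The generator of $Y$ maps $\Psi^k$ to a function bounded above by $k\Psi^{k-1}(C_V-\alpha\Psi)$, which gives the estimates for $Y$ and $\pi$.

For the fourth moment, let $y$ be one entry of $X_n$ and let $g$ be its drift estimate. In both schemes, \eqref{eq:projected} and Jensen's inequality give
\[
y\,\E[g\mid X_n]\ge\alpha y^2-\beta-C_V\Psi(X_n)^{1/2}|y|,
\qquad
\E[g^4\mid X_n]\le C_V\Bigl(1+y^4+\int|z|^4\dd q_{X_n}\Bigr).
\]
Expand $(y-hg+\sqrt{2h}\,\xi)^4$, use Young's inequality, and sum over the entries. For small $h$, the quantity $M_n=N^{-1}\sum_{i,j}\E|X_n^{i,j}|^4$ satisfies
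\[
M_{n+1}\le(1-2\alpha h)M_n+C_Vh\,\E\Psi(X_n)^2 .
\]
Since $k\ge2$, letting $n\to\infty$ completes the proof.
\end{proof}

The following assumption is in force until the end of Section~\ref{sec:ldp}.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[(a)] $X$ is PAVI and $N^{3/2}h/(B\log N)\to0$.
\item[(b)] $X$ is PAVI, $V$ has bounded coupling, and $Nh/B\to0$.
\item[(c)] $X$ is the shuffled scheme.
\end{enumerate}
\end{assumption}

In cases (a) and (b), condition \eqref{eq:Ck} holds with $k=N$. Indeed, in case (a) the exponential factor is $N^{o(1)}$ and $Nh/B=o(N^{-1/2}\log N)$. Thus in all cases, eventually,
\begin{equation}\label{eq:tight}
\max\bigl\{\mu(\Psi>R),\pi(\Psi>R)\bigr\}\le(C_V/R)^N\qquad\text{for all }R>0 .
\end{equation}

On bounded time intervals, the scheme follows the diffusion outside an event of superexponentially small probability.

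\begin{proposition}\label{prop:shadow}
Start $X$ and $Y$ from the same array $x$, and take $\sqrt h\,\xi_n=W_{(n+1)h}-W_{nh}$. For all $R,T,\eta,M>0$, eventually,
\[
\sup_{\Psi(x)\le R}\PP_x\Bigl(\max_{nh\le T}\|X_n-Y_{nh}\|_1>\eta\Bigr)\le e^{-MN}.
\]
\end{proposition}

\begin{proof}
Let $S_n$ be $h$ times the sum, over the steps $l<n$, of the drift estimate minus $\nabla H(X_l)$. This is a martingale. Lemma~\ref{lem:drift} and the discrete Gronwall inequality give
\[
\max_{nh\le T}\|X_n-Y_{nh}\|_1\le C\max_{nh\le T}\|S_n\|_1+C\int_0^T\|Y_s-Y_{h\lfloor s/h\rfloor}\|\dd s .
\]
By \eqref{eq:one-step} and the bound $\E\|W_s\|^{2N}\le((m+2)s)^N$, the integral has $L^{2N}$ norm at most $C\sqrt h$. It therefore exceeds a fixed positive level with probability at most $(Ch)^N$.

By \eqref{eq:one-step}, $e^{-C_VNnh}\Psi(X_n)^N$ is a supermartingale. Hence $\Psi(X_n)$ exceeds $R'$ at some $n\le T/h$ with probability at most $(e^{C_VT}R/R')^N$. Fix $R'$ large and stop $S$ at the first such $n$. It remains to bound the stopped martingale.

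For PAVI, apply Lemma~\ref{lem:martingale} to the at most $TB/h$ individual samples, with $k=N$, $S_0=0$, and any fixed $c>0$. By \eqref{eq:zeta}, \eqref{eq:Ck}, and Doob's inequality,
\[
\PP\Bigl(\max_{nh\le T}\|S_n\|>\eta\Bigr)\le(c/\eta)^{2N}e^{o(N)} .
\]
This suffices because $c$ is arbitrary.

For the shuffled scheme, let $x^K$ be the array $x$ with entries clipped to $[-K,K]$, so that $\|x-x^K\|_1\le\Psi(x)/K$. Let $S^K$ be the stopped martingale with increments $h(\nabla H_{\sigma(l)}-\nabla H)(X_l^K)$. Then $\|S_n-S_n^K\|_1\le2\sqrt mLTR'/K$, which is small for a large fixed $K$.

For an array $s$ of signs, the function $\sigma\mapsto\sum_{i,j}s^{i,j}\partial_{i,j}H_\sigma(x^K)$ changes by at most $C_V(1+K)$ under a transposition in one $\sigma_i$. Reveal the permutations one entry at a time and apply Hoeffding's lemma. This shows that the centered function is sub-Gaussian with variance proxy $CN$. The exponential maximal inequality and a union bound over $s$ give
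\[
\PP\Bigl(\max_{nh\le T}\|S^K_n\|_1>\eta\Bigr)\le2^{mN}\exp\Bigl(-\frac{\eta^2N}{CTh}\Bigr).
\]
Since $h\to0$, the proof is complete.
\end{proof}

The diffusion in turn follows the flow $\Phi$, with an exponentially small exceptional probability.

\begin{lemma}\label{lem:lln}
For all $R,T,\eta>0$ there is $c>0$ such that, eventually,
\[
\PP_x\bigl(d(q_{Y_t},\Phi_tq_x)>\eta\bigr)\le e^{-cN}
\qquad\text{whenever }\Psi(x)\le R\text{ and }t\le T .
\]
\end{lemma}

\begin{proof}
Let $\overline Y^{i,j}$ solve the $i$-th equation in \eqref{eq:MV} with $q=q_x$, initial value $x^{i,j}$, and noise $W^{i,j}$. These processes are independent, and the average of their laws in row $i$ is $(\Phi_tq_x)^i$. The empirical distribution function of a row has variance at most $1/N$ at each point. With Chebyshev's inequality for the tails, this gives
\[
\E\,d(q_{\overline Y_t},\Phi_tq_x)\le C\int_\R\min\{N^{-1/2},z^{-2}\}\dd z\le CN^{-1/4}.
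\]
By \eqref{eq:projected} and Gronwall's inequality, the same bound holds with $Y$ in place of $\overline Y$. Since $\nabla H$ is $L$-Lipschitz, $d(q_{Y_t},\Phi_tq_x)$ is a $CN^{-1/2}$-Lipschitz function of $W$ in the Cameron--Martin norm. Gaussian concentration gives the claim.
\end{proof}

Set $n_1=\lceil1/h\rceil$ and $\tau=n_1h\in[1,2]$. Let $P_X$ be the transition kernel of $q_{X_n}$ over $n_1$ steps, and let $P_Y$ be that of $q_{Y_t}$ over time $\tau$. In the next comparison, the radius $\delta$ does not depend on the time $t$.

\begin{proposition}\label{prop:kernel}
For all $R,M,\eps>0$ there is $\delta>0$ with the following property. For each integer $t\ge0$, eventually,
\begin{equation}\label{eq:kernel}
P^t(q,A)\le e^{\eps N}\tilde P^t(\tilde q,A^\eps)+e^{-MN}
\end{equation}
for all $P,\tilde P\in\{P_X,P_Y\}$, all Borel sets $A\subset\sE$, and all $N$-particle product empirical laws $q,\tilde q\in\cK_R$ with $d(q,\tilde q)\le\delta$.
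\end{proposition}

\begin{proof}
By Proposition~\ref{prop:shadow}, after adjusting $\eps$ and $M$, it suffices to treat $P=\tilde P=P_Y$. Let $Q_t$ be the semigroup of $Y$, and let $0\le g\le1$. Put $\lambda=1+\eps/(2M)$. If $Q_1g(y)\ge e^{-MN}$, then $Q_1g(y)\le e^{\eps N/2}(Q_1g(y))^\lambda$. The Harnack inequality \eqref{eq:harnack} thus gives $\eta>0$, independent of $N$ and $g$, such that
\begin{equation}\label{eq:harnack-additive}
Q_1g(y)\le e^{\eps N}Q_1g(\tilde y)+e^{-MN}\qquad\text{if }\|y-\tilde y\|\le\eta .
\end{equation}

Run two copies $Y,\tilde Y$ with the same noise from sorted arrays representing $q,\tilde q$. Lemma~\ref{lem:drift} gives, almost surely,
\[
\|Y_s-\tilde Y_s\|_1\le e^{\sqrt mLs}\delta,
\qquad
\|Y_s-\tilde Y_s\|^2\le4Re^{-2\alpha s}+C_Ve^{\sqrt mLs}\delta .
\]
The second estimate follows from the first and \eqref{eq:array-defect}. Choose $s$ large and then $\delta$ small, so that $\|Y_s-\tilde Y_s\|\le\eta$ and $e^{\sqrt mL(s+1)}\delta\le\eps$.

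If $t\tau\le s+1$, the $\ell^1$ estimate proves \eqref{eq:kernel}. Otherwise, apply \eqref{eq:harnack-additive} at $(Y_s,\tilde Y_s)$ to $g(y)=\PP_y(q_{Y_{t\tau-s-1}}\in A)$ and take expectations.
\end{proof}

\section{Structure of the stationary set}\label{sec:stationary}

We first show that $\cS$ is compact and that $d$ controls $\cW$ on it.

\begin{lemma}\label{lem:S}
The set $\cS$ is compact in $\sE$. The marginal densities of its elements are bounded by $C_Ve^{-\alpha x^2/8}$, and $\cW(a,\tilde a)\le C_V\,d(a,\tilde a)$ for $a,\tilde a\in\cS$.
\end{lemma}

\begin{proof}
Let $a\in\cS$ and $f=\barV_i(\cdot,a)$. Integration by parts in each marginal gives $\int\langle z,\nabla V(z)\rangle\dd a=m$. By \eqref{eq:defect}, $\cS$ therefore lies in some $\cK_R$. It follows that $|f'(0)|\le C_V$, and integrating \eqref{eq:projected} gives the density bound. If $a_n\in\cS$ converge to $a$, then $\barV_i'(\cdot,a_n)\to\barV_i'(\cdot,a)$ uniformly. Dominated convergence shows that $a\in\cS$. Thus $\cS$ is compact.

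Let $f_r$ be the moving average of $f$ over centered intervals of length $r=\sqrt{2(1+\beta)/\alpha}$. By \eqref{eq:projected},
\[
f_r''\ge\alpha-\beta/r^2\ge\alpha/2,\qquad|f_r-f|\le Lr^2 .
\]
Hence \eqref{eq:WI} applies to $a^i$ with a constant depending only on $V$. Since $|(\log(\tilde a^i/a^i))'|\le L\,d(a,\tilde a)$, summing over $i$ gives the last claim.
\end{proof}

The next property replaces the usual assumption that there are finitely many equilibria.

\begin{proposition}\label{prop:finite}
If $u:\cS\to\R$ satisfies $|u(a)-u(\tilde a)|\le C\,d(a,\tilde a)^2$, then $u$ takes finitely many values.
\end{proposition}

\begin{proof}
By compactness it suffices to work near a fixed $a\in\cS$. Let $\mathcal B=C_b(\R)^m$. For $v\in\mathcal B$, define a product law $a_v$ and an element $G(v)\in\mathcal B$ by
\[
a_v^i(\mathrm dx)\propto\exp\Bigl(-\int_0^xv_i\Bigr)a^i(\mathrm dx),
\qquad
G(v)_i=\barV_i'(\cdot,a_v)-\barV_i'(\cdot,a).
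\]
Then $a_v\in\cS$ if and only if $v=G(v)$. By \eqref{eq:projected}, each $\tilde a\in\cS$ equals $a_v$ for some $v$ with $\|v\|_\infty\le L\,d(a,\tilde a)$.

Since $a^i$ has Gaussian tails, the exponential series converges in the space of signed measures with norm $\int(1+|x|)\dd|\nu|$, uniformly for bounded $v$. So $v\mapsto a_v^i$ is real-analytic into this space. In particular $v\mapsto a_v$ is locally Lipschitz for $d$. Next,
\[
G(v)_i(x)=\int\bigl[\partial_iV(z[i\leftarrow x])-\partial_iV(0[i\leftarrow x])\bigr]\,(a_v-a)(\mathrm dz),
\]
and the integrand is bounded by $L\prod_l(1+|z_l|)$, uniformly in $x$. Up to an additive constant, $G(v)$ is thus a bounded multilinear function of the marginals of $a_v$. Hence $G$ is real-analytic.

For bounded $v$ the laws $a_v$ lie in a compact set $\cK_R$, and $G(v)$ is a $d$-Lipschitz function of $a_v$. Therefore $G$ is a compact map, and its derivative $DG(0)$ is a compact operator. Consequently $\mathrm{Id}-DG(0)$ is Fredholm.

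Project the equation $v-G(v)=0$ onto the range of $\mathrm{Id}-DG(0)$, and solve it on a complement of the kernel by the analytic implicit function theorem. What remains is a finite system of analytic equations on the finite-dimensional kernel. Thus the solutions near $0$ are the image, under an analytic embedding, of a real-analytic set in a Euclidean space. Near the origin, this set is covered by finitely many connected analytic submanifolds contained in it (Appendix~\ref{app}). By hypothesis, the pullback of $u$ has zero derivative on each of them, and so it is constant on each.
\end{proof}

\section{Flux balance and large deviations of the invariant law}\label{sec:ldp}

Let $Z^X$ and $Z^Y$ be the stationary chains on $\sE$ with kernels $P_X$ and $P_Y$. Their marginal laws are the images of $\mu$ and $\pi$ under $x\mapsto q_x$. By \eqref{eq:tight}, these laws are exponentially tight. Every subsequence of the schedule therefore has a further subsequence along which both satisfy a large deviation principle (LDP) with speed $N$. We fix such a subsequence and denote the good rate functions by $I_X$ and $I_Y$. Both have minimum zero. Below, $(Z,P,I)$ and $(\tilde Z,\tilde P,\tilde I)$ denote the two chains, with their kernels and rate functions, in either order.

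The rate function of the diffusion is identified by a standard Gibbs computation. Write
\[
I_\star(q)=\KL(q\|p)-\min_{\tilde q\in\sE}\KL(\tilde q\|p).
\]

\begin{lemma}\label{lem:gibbs}
We have $I_Y=I_\star$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the density of $\mathcal N(0,4/\alpha)$ and put $U(z)=V(z)+\sum_i\log\gamma(z_i)$. This function is continuous, bounded below, and of at most quadratic growth. Moreover,
\[
e^{-H(x)}\dd x=e^{-N\int U\dd q_x}\,\gamma^{\otimes mN}(\mathrm dx).
\]
The functional $F(q)=\int U\dd q+\sum_i\KL(q^i\|\gamma)$ differs from $\KL(q\|p)$ by a constant. Sanov's theorem and weak lower semicontinuity of $q\mapsto\int U\dd q$ give
\[
\lim_{\delta\to0}\limsup\frac1N\log\int_{d(q_x,q)\le\delta}e^{-H(x)}\dd x\le-F(q).
\]
If $F(q)<\infty$, sample the entries of each row $i$ independently from $q^i$. Then $q_x\to q$ in $\cW$, and the log-likelihood ratio divided by $N$ tends to $\sum_i\KL(q^i\|\gamma)$, both in probability. This change of measure gives the matching lower bound. In particular $N^{-1}\log\int e^{-H}$ is bounded, and it converges along a further subsequence. Hence $I_Y$ and $F$ differ by a constant, which is determined by $\min I_Y=0$.
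\end{proof}

Both chains are very unlikely to avoid the stationary set for a long time.

\begin{lemma}\label{lem:excursion}
For all $\delta,M>0$ there is an integer $T$ such that, eventually,
\[
\PP(Z_1,\dots,Z_T\notin\cS^\delta)\le e^{-MN}.
\]
\end{lemma}

\begin{proof}
Choose $R$ with $\PP(Z_0\notin\cK_R)\le e^{-(M+1)N}$. For $q\in\cK_R$, the second moments of $\Phi_tq$ are bounded in $t$, by It\^o's formula and \eqref{eq:defect}. By Lacker's theorem (Appendix~\ref{app}), the orbit therefore has a $d$-limit point in $\cS$. By \eqref{eq:flow-lip}, there is $t_q\ge1$ such that
\[
\Phi_t\tilde q\in\cS^{\delta/3}\qquad\text{for all }t\in[t_q,t_q+2]
\]
and all $\tilde q$ in a neighborhood of $q$ in $\cK_R$. This time interval contains a multiple of $\tau$.

Cover $\cK_R$ by finitely many such neighborhoods. Lemma~\ref{lem:lln} and Proposition~\ref{prop:shadow} give $T_0$ and $c>0$ such that, from any state in $\cK_R$, the chain avoids $\cS^\delta$ at times $1,\dots,T_0$ with probability at most $e^{-cN}$. By the Markov property and stationarity, it avoids $\cS^\delta$ at times $1,\dots,nT_0$ with probability at most $e^{-ncN}+ne^{-(M+1)N}$. Take $n>(M+1)/c$.
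\end{proof}

A move between stationary points costs at most a multiple of their squared distance.

\begin{lemma}\label{lem:quadratic}
For $a,\tilde a\in\cS$ and $\eps>0$,
\begin{equation}\label{eq:jump}
\liminf\frac1N\log\PP\bigl(Z_0\in\{a\}^\eps,\ Z_1\in\{\tilde a\}^\eps\bigr)\ge-I(a)-C_V\,d(a,\tilde a)^2 .
\end{equation}
The restriction of $I$ to $\cS$ is finite and continuous, and it takes finitely many values.
\end{lemma}

\begin{proof}
Assume $I(a)<\infty$. Choose sorted arrays $x,\tilde x$ with $q_x\to a$ and $q_{\tilde x}\to\tilde a$ in $\cW$. Lemma~\ref{lem:lln} and \eqref{eq:flow-lip} give $P_Y(q_{\tilde x},\{\tilde a\}^\eps)\to1$. By \eqref{eq:harnack} with $\lambda=2$ and Lemma~\ref{lem:S},
\[
P_Y(q_x,\{\tilde a\}^\eps)\ge\exp\bigl(-NC_V\,d(a,\tilde a)^2-o(N)\bigr).
\]
Apply Proposition~\ref{prop:kernel} with $R$ and $M$ large. For all empirical laws $q\in\cK_R$ in a fixed small ball around $a$, it gives
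\[
P(q,\{\tilde a\}^{2\eps})\ge\exp\bigl(-NC_V\,d(a,\tilde a)^2-2\eps N\bigr).
\]
By the LDP and \eqref{eq:tight}, these laws $q$ have stationary mass at least $e^{-NI(a)-o(N)}$. The left-hand side of \eqref{eq:jump} is monotone in $\eps$, so \eqref{eq:jump} follows.

The LDP upper bound now gives $I(\tilde a)\le I(a)+C_Vd(a,\tilde a)^2$. By Lemma~\ref{lem:excursion} and stationarity, $\PP(Z_0\in\cS^\delta)$ stays bounded away from zero for each $\delta$. Hence $\min_\cS I=0$, and $I$ is finite on $\cS$. Proposition~\ref{prop:finite} applies.
\end{proof}

A comparison of the rate functions on part of $\cS$ extends to trajectories that start nearby.

\begin{lemma}\label{lem:transfer}
Let $D\subset\cS$ be compact, and suppose that $\tilde I\le I+u$ on $D$ for a number $u\in\R$. For all $M,\eps>0$ there is $\delta\in(0,\eps]$ such that, for each integer $t\ge0$, eventually,
\[
\PP(Z_0\in D^\delta,\ Z_t\in A)\le e^{(u+\eps)N}\,\PP(\tilde Z_0\in D^\eps,\ \tilde Z_t\in A^\eps)+e^{-MN}
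\]
for all Borel sets $A$.
\end{lemma}

\begin{proof}
Assume $\eps\le1$. Choose $R$ so that both chains lie outside $\cK_R$ with probability at most $\exp(-(M+2+\max_\cS\tilde I)N)$. Let $\delta_0\le\eps$ be a radius given by Proposition~\ref{prop:kernel} for $(R,M+1,\eps)$. By the two LDPs and lower semicontinuity, each $a\in D$ is the center of an open ball $U_a$ of radius at most $\delta_0/2$ such that, eventually,
\[
\PP(Z_0\in U_a)\le e^{-(I(a)-\eps)N},
\qquad
\PP(\tilde Z_0\in U_a\cap\cK_R)\ge e^{-(\tilde I(a)+\eps)N}.
\]
Integrate \eqref{eq:kernel} over $q,\tilde q\in U_a\cap\cK_R$ against the two stationary laws. This gives
\[
\PP(Z_0\in U_a\cap\cK_R,\ Z_t\in A)\le e^{(u+3\eps)N}\PP(\tilde Z_0\in D^\eps,\ \tilde Z_t\in A^\eps)+e^{-(M+1)N}.
\]
Finitely many of the balls cover $D^\delta$ for some $\delta>0$. Sum over them and replace $\eps$ by $\eps/4$.
\end{proof}

We can now identify the rate function of the scheme.

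\begin{theorem}\label{thm:ldp}
Let $V$ be admissible and let Assumption~\ref{ass} hold. Under the invariant law $\mu$, the product empirical law $q_x$ satisfies the LDP on $(\sE,d)$ with speed $N$ and good rate function $I_\star$. Moreover,
\[
\int\dist^2_{\cW}(q_x,\cM)\,\mu(\mathrm dx)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: flux balance.} For disjoint Borel sets $U,U'$, let $\cF_Z(U,U')$ be the probability that $Z_0\in U$ and that the next visit to $U\cup U'$ occurs in $U'$. Crossings in the two directions alternate, so the numbers of them that begin during $n$ consecutive steps differ by at most one. Taking expectations and letting $n\to\infty$ gives
\begin{equation}\label{eq:balance}
\cF_Z(U,U')=\cF_Z(U',U).
\end{equation}
A trajectory from $U$ to $U'$ contains a crossing, and a long crossing avoids both sets. Therefore
\begin{align}
\PP(Z_0\in U,Z_t\in U')&\le t\,\cF_Z(U,U'),\label{eq:flux-lower}\\
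\cF_Z(U,U')&\le\sum_{t=1}^T\PP(Z_0\in U,Z_t\in U')+\PP(Z_1,\dots,Z_T\notin U\cup U').\label{eq:flux-upper}
\end{align}

\emph{Step 2: $I_X-I_Y$ is constant on $\cS$.} Suppose not. By Lemma~\ref{lem:quadratic}, $\cS$ splits into disjoint nonempty compact sets $D_0,D_1$ such that
\[
I_X-I_Y=u_0\ \text{ on }D_0,\qquad I_X-I_Y\ge u_1>u_0\ \text{ on }D_1 .
\]
For each chain put
\[
j(Z)=\limsup_{\delta\to0}\ \limsup\frac1N\log\cF_Z(D_0^\delta,D_1^\delta).
\]
This number is finite by \eqref{eq:jump} and \eqref{eq:flux-lower}.

Fix $M$ and a small $\eps$. Apply Lemma~\ref{lem:transfer} with $(Z,\tilde Z)=(Z^Y,Z^X)$, $D=D_0$, $u=u_0$, and $A=D_1^\delta$. Combine it with \eqref{eq:flux-upper}, Lemma~\ref{lem:excursion}, and \eqref{eq:flux-lower}. For every sufficiently small $\delta$ we obtain $T$ such that, eventually,
\[
\cF_{Z^Y}(D_0^\delta,D_1^\delta)\le T^2e^{(u_0+\eps)N}\cF_{Z^X}(D_0^{2\eps},D_1^{2\eps})+(T+1)e^{-MN}.
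\]
Take the limit along the schedule, and then let $\delta\to0$, $M\to\infty$, and $\eps\to0$ in this order. The result is $j(Z^Y)\le u_0+j(Z^X)$.

Now exchange the chains and use crossings from $D_1$ to $D_0$, with $u=-u_1$. By \eqref{eq:balance}, the same argument gives $j(Z^X)\le-u_1+j(Z^Y)$. Adding the two inequalities yields $u_1\le u_0$, a contradiction.

\emph{Step 3: extension to $\sE$.} Let $u$ be the constant value of $\tilde I-I$ on $\cS$. Fix $q\in\sE$ and $M,\eps>0$. Take $\delta$ from Lemma~\ref{lem:transfer} with $D=\cS$, and then $T$ from Lemma~\ref{lem:excursion}. By stationarity,
\begin{align*}
\PP(Z_T\in\{q\}^\eps)
&\le\sum_{t=0}^{T-1}\PP(Z_0\in\cS^\delta,Z_t\in\{q\}^\eps)+e^{-MN}\\
&\le Te^{(u+\eps)N}\PP(\tilde Z_0\in\{q\}^{2\eps})+(T+1)e^{-MN}.
\end{align*}
Hence $\tilde I(q)\le I(q)+u$. By symmetry, $\tilde I=I+u$ on $\sE$. Both functions have minimum zero, so $u=0$, and $I_X=I_\star$ by Lemma~\ref{lem:gibbs}. This limit does not depend on the subsequence, so the LDP holds along the whole schedule.

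\emph{Step 4: convergence in $\cW$.} The good rate function $I_\star$ vanishes exactly on $\cM$. Thus $d(q_x,\cM)\to0$ in $\mu$-probability, and also in mean by \eqref{eq:stationary-moments}. The elements of $\cM$ have uniformly bounded fourth moments by Lemma~\ref{lem:S}. Interpolation between first and fourth moments gives
\[
\dist_{\cW}^2(q,\cM)\le C_V\,d(q,\cM)^{2/3}\Bigl(1+\int|z|^4\dd q\Bigr)^{1/3}.
\]
H\"older's inequality and \eqref{eq:stationary-moments} complete the proof.
\end{proof}

\section{A spike benchmark on which PAVI misses every minimizer}\label{sec:spike}

Assumption~\ref{ass} is no longer imposed, and $X$ now denotes PAVI. Fix a smooth function $\phi:\R\to[0,1]$ supported in $[-1,1]$, equal to one on $[-\frac12,\frac12]$, and satisfying $|\phi'|\le4$. Let $J$ be a sufficiently large absolute constant and put
\[
\ell=J^{-14},\qquad\chi=J^{-23},\qquad\eta=e^{-25J},\qquad c_0=\eta^2/9 .
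\]
For $\rho\in\{0,\frac12\}$, let $\Lambda$ be the $4\times4$ matrix with unit diagonal and off-diagonal entries $\rho$. Define
\begin{equation}\label{eq:spike}
V_\rho(x)=\frac12\langle x,\Lambda x\rangle-J\prod_{i=1}^4\phi(x_i/\ell).
\end{equation}
This is a smooth, compactly supported perturbation of a positive definite quadratic form, so it is admissible \cite[Proposition~2.4]{NV}. The potential $V_0$ has bounded coupling.

All global minimizers are concentrated in the spike.

\begin{lemma}\label{lem:spike-min}
Every $q^\star\in\cM$ satisfies $q^\star([-\ell,\ell]^4)\ge5/6$.
\end{lemma}

\begin{proof}
Up to a constant, the objective is $\KL(q\|\mathcal N(0,\Lambda^{-1}))-J\int\prod_i\phi(z_i/\ell)\dd q$. It is at least $-Jq([-\ell,\ell]^4)$. At the uniform law on $[-\ell/2,\ell/2]^4$ it is at most $56\log J+C-J$, with $C$ absolute. The claim follows for large $J$.
\end{proof}

\subsection{Batch activity and spreading}

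In the rest of this section we consider schedules with $1/h\le N^2$, and all estimates are asserted eventually. Call a sample \emph{active} if at least three of its coordinates lie in $[-\ell,\ell]$. Inactive samples contribute nothing to the spike force in \eqref{eq:pavi}. Let $U_n$ be $h/B$ times the number of active samples drawn before step $n$. Recall that $n_1=\lceil1/h\rceil$, and define the events
\[
\cA_0=\{U_{n_1}\le\chi\},\qquad\cA_1=\{U_{2n_1}-U_{n_1}\le\chi\}.
\]
We measure the concentration of the rows by
\[
\mathsf m_n(r)=\max_i\sup_{y\in\R}q^i_{X_n}([y-r,y+r]).
\]
Given $X_n$, a sample is active with probability at most $4\mathsf m_n(\ell)^3$. It is inactive with probability at least $(1-\mathsf m_n(\ell))^2$. The sampling indices are independent of $X_0$ and of all the Gaussian arrays, so these bounds remain valid when we condition on those variables.

While the activity is small, each row spreads like a Gaussian, wherever its center moves.

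\begin{lemma}\label{lem:spread}
There is an event $\cG$, determined by $X_0$ and the Gaussian arrays, with $\PP(\cG^c\mid X_0)\le e^{-c_0N}$, on which the following holds. For all $r>0$ and $1\le n\le2n_1$, with $t=\min\{nh,1\}$ and $\xi$ standard normal,
\begin{equation}\label{eq:spread}
\mathsf m_n(r)\le\PP_\xi\Bigl(\sqrt{4t/5}\,|\xi|\le r+\frac{4JU_n}\ell\Bigr)+\eta
\le\frac{r+4JU_n/\ell}{\sqrt t}+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar z_n=B^{-1}\sum_bz_{n,b}$. Define an array $O_n$ and a vector $s_n\in\R^4$ by $O_0=X_0$, $s_0=0$, and
\[
O_{n+1}=(1-h)O_n+\sqrt{2h}\,\xi_n,
\qquad
s_{n+1}=(1-h)s_n-h(\Lambda-I)\bar z_n .
\]
The update \eqref{eq:pavi} gives
\begin{equation}\label{eq:decomposition}
|X_n^{i,j}-s_n^i-O_n^{i,j}|\le4JU_n/\ell .
\end{equation}
Given $X_0$, the entries of $O_n$ are independent Gaussians with variance at least $1-e^{-2nh}\ge4t/5$.

Let $\cG$ be the event that, for every row and every $1\le n\le2n_1$, the empirical distribution function of that row of $O_n$ is uniformly within $\eta/2$ of its conditional mean. Apply Hoeffding's inequality at quantiles of the mean whose levels are spaced by $\eta/4$. This gives $\PP(\cG^c\mid X_0)\le Ch^{-1}e^{-N\eta^2/8}\le e^{-c_0N}$. A Gaussian law gives most mass to the interval of a given length that is centered at its mean, so \eqref{eq:decomposition} implies \eqref{eq:spread}.
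\end{proof}

A time window of low activity is very likely to be followed by another one.

\begin{lemma}\label{lem:persist}
For every initial law, $\PP(\cA_0\cap\cA_1^c)\le e^{-\chi B/(2h)}+e^{-c_0N}$.
\end{lemma}

\begin{proof}
Condition on $X_0$ and the Gaussian arrays, and suppose that $\cG$ holds. Consider the steps $n_1\le n<2n_1$ at which $U_n\le2\chi$. At each of them \eqref{eq:spread} gives $\mathsf m_n(\ell)\le9J^{-8}$, so a sample is active with probability at most $4\cdot9^3J^{-24}\le\chi/8$.

Let $S$ count the active samples drawn at these steps. There are at most $2B/h$ samples in the window, so $\E e^S\le\exp((e-1)\chi B/(4h))$. On $\cA_0\cap\cA_1^c$ we have $S>\chi B/h$. Markov's inequality proves the claim.
\end{proof}

\subsection{Two ways to leave the spike}

The first way is a short run of batches that contain no active sample.

\begin{lemma}\label{lem:starve}
For every array $x$, we have $\PP_x(\cA_0)\ge\frac14e^{-\chi B/(4h)}$.
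\end{lemma}

\begin{proof}
Condition on the Gaussian arrays and suppose that $\cG$ holds, which has probability at least $1/2$. Put $t_0=\ell^2/J$ and $t_1=J^3\ell^2$. The steps with $nh<t_0$ contribute at most $t_0+h\le5t_0/4$ to $U$, and hence at most $5\ell$ to $4JU/\ell$.

Next we require every sample with $t_0\le nh<t_1$ to be inactive. As long as this holds, the first bound in \eqref{eq:spread} gives
\[
1-\mathsf m_n(\ell)\ge\PP\bigl(|\xi|>\sqrt{45J}\bigr)-\eta\ge\eta .
\]
There are at most $t_1B/h$ such samples. The requirement is thus met with probability at least
\[
\eta^{2t_1B/h}=\exp(-50J^{-24}B/h)\ge e^{-\chi B/(4h)} .
\]

Finally, consider the steps with $t_1\le nh<1$ at which $U_n\le3t_0/2$. At each of them $\mathsf m_n(\ell)\le8\ell/\sqrt{nh}$. Their conditional expected contribution to $U$ is therefore at most
\[
\sum_{nh\ge t_1}4h(8\ell)^3(nh)^{-3/2}\le C\ell^3t_1^{-1/2}=CJ^{-1/2}t_0\le t_0/8,
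\]
where $C$ is absolute. With conditional probability at least $1/2$ the contribution is at most $t_0/4$. In that case the bound $U_n\le3t_0/2$ never fails, and $U_{n_1}\le3t_0/2\le\chi$.
\end{proof}

The second way uses the unbounded coupling: one particle moves far out and is sampled too often.

\begin{lemma}\label{lem:outlier}
Let $\rho=\frac12$. For every $R$ there is $K\ge1$ with the following property. If $\eps\in(0,1]$ is fixed and the schedule satisfies
\begin{equation}\label{eq:window}
c_0N\le\frac Bh\le\frac{\eps^3N^{3/2}}{\log N},
\end{equation}
then eventually $\PP_x(\cA_0)\ge e^{-6K\eps^2N}$ for all $x$ with $\Psi(x)\le R$.
\end{lemma}

\begin{proof}
In this proof, $C$ depends only on $R$ and $J$. Relabel the fourth row so that $|x^{4,1}|\le\sqrt R$, and set $w=\eps\sqrt N$. Define a law $\widehat\PP$ for the first $n_1$ steps by two changes. The Gaussian increment of particle $(4,1)$ is shifted by $hw$ at every step. Each sample selects index $1$ in the fourth row with probability $K/w$, and otherwise selects a uniform index among the rest. Eventually $1/N\le K/w\le1$, so
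\begin{equation}\label{eq:cost}
\KL(\widehat\PP\|\PP_x)\le n_1\frac{hw^2}4+n_1B\frac Kw\log N\le\Bigl(\frac12+2K\Bigr)\eps^2N .
\end{equation}

We show that $\widehat\PP(\cA_0)\ge1/2$ when $K$ is large. Put $a_n=1-(1-h)^n$. By \eqref{eq:decomposition}, for $n<n_1$,
\[
X_n^{i,j}=s_n^i+wa_n\mathbf 1_{\{(i,j)=(4,1)\}}+r_n^{i,j},
\qquad
\widehat\E|r_n^{i,j}|\le|x^{i,j}|+C .
\]
The indices at step $n$ are independent of the past, so each sampled value of $r_n$ has first absolute moment at most $C$. Let $\bar r_n\in\R^4$ be the batch average of these values. Let $f_n$ be the fraction of the batch that selects particle $(4,1)$. Then
\[
s_{n+1}=(I-h\Lambda)s_n-h(\Lambda-I)\bigl(a_nwf_ne_4+\bar r_n\bigr).
\]
The variables $wf_n$ are independent, with mean $K$ and variance at most $Kw/B$. Let $y$ solve
\[
\dot y=-\Lambda y-(1-e^{-t})(\Lambda-I)e_4,\qquad y(0)=0 .
\]
Solving the linear recursion and using $\|I-h\Lambda\|_{\mathrm{op}}\le1$, we find
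\[
\widehat\E|s_n-Ky(nh)|\le C\bigl(1+Kh+\sqrt{Kwh/B}\bigr).
\]
The last two terms tend to zero, by $h\to0$ and the lower bound in \eqref{eq:window}. Hence, eventually, $\widehat\E|z^i_{n,b}-Ky_i(nh)|\le C$ for $i=1,2$.

An active sample has at least one of its first two coordinates in $[-\ell,\ell]$. Since $y_1=y_2$, Markov's inequality gives
\[
\limsup\ \sup_{\Psi(x)\le R}\widehat\E\,U_{n_1}\le\int_0^1\min\Bigl\{1,\frac C{K|y_1(t)|}\Bigr\}\dd t .
\]
The function $y_1$ is analytic and equals $-t^2/4+O(t^3)$, so it has finitely many zeros in $[0,1]$. We can therefore choose $K$, independently of $\eps$, so that the integral is at most $\chi/4$. Then $\widehat\PP(\cA_0)\ge1/2$ eventually.

The data-processing inequality gives
\[
\widehat\PP(\cA_0)\log\frac1{\PP_x(\cA_0)}\le\KL(\widehat\PP\|\PP_x)+\log2 .
\]
Together with \eqref{eq:cost}, this proves the lemma.
\end{proof}

\subsection{The invariant law}

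Comparing the rates of leaving and of returning shows where the chain spends its time.

\begin{theorem}\label{thm:failure}
There is $\theta_0<\infty$ with the following property. Suppose that either $V=V_0$ and the schedule satisfies $Nh/B\ge\theta_0$, or $V=V_{1/2}$ and it satisfies $N^{3/2}h/(B\log N)\ge\theta_0$. Then the invariant law of PAVI satisfies
\[
\mu\bigl(\dist_{\cW}(q_x,\cM)\ge1/4\bigr)\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
Both hypotheses imply $1/h\le N^2$ eventually. Let $X_0\sim\mu$. Then $\PP(\cA_0)=\PP(\cA_1)$, so Lemma~\ref{lem:persist} gives
\begin{equation}\label{eq:rates}
\PP(\cA_0^c\cap\cA_1)=\PP(\cA_0\cap\cA_1^c)\le e^{-\chi B/(2h)}+e^{-c_0N}.
\end{equation}
We claim that $\PP(\cA_0)\to1$. Along any subsequence with $B/h\le c_0N$, the Markov property at step $n_1$ and Lemma~\ref{lem:starve} give
\[
\PP(\cA_0^c)\le4e^{\chi B/(4h)}\bigl(e^{-\chi B/(2h)}+e^{-c_0N}\bigr)\longrightarrow0 .
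\]
This holds for both values of $\rho$, and it settles the case $\rho=0$ when $\theta_0\ge1/c_0$.

It remains to treat $\rho=\frac12$ along subsequences with $B/h\ge c_0N$. There \eqref{eq:Ck} holds with $k=\lceil\sqrt N\rceil$. By Lemma~\ref{lem:moments}, $\mu(\Psi>R)\le2^{-k}$ for some $R$ depending only on $V$. Take $K$ from Lemma~\ref{lem:outlier}, choose $\eps$ with $6K\eps^2\le\chi c_0/4$, and require $\theta_0\ge\eps^{-3}$. Then \eqref{eq:window} holds, and \eqref{eq:rates} yields
\[
\PP(\cA_0^c)\le2^{-k}+2e^{6K\eps^2N}e^{-\chi c_0N/2}\longrightarrow0 .
\]
This proves the claim.

On $\cA_0\cap\cG$, estimate \eqref{eq:spread} gives $\mathsf m_{n_1}(1/4)\le1/3$. By Lemma~\ref{lem:spike-min}, any coupling of $q^i_{X_{n_1}}$ with the $i$-th marginal of a minimizer then moves mass at least $1/2$ over a distance at least $1/4-\ell\ge1/5$. Thus $\dist^2_{\cW}(q_{X_{n_1}},\cM)\ge4/50>1/16$. Since $X_{n_1}\sim\mu$, the theorem follows.
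\end{proof}

\section{Main consistency thresholds}\label{sec:main}

The positive and negative results match after a change of scale.

\begin{theorem}\label{thm:main}
Fix a schedule.
\begin{enumerate}
\item[(i)] PAVI satisfies $\Err\to0$ for every admissible potential if and only if $N^{3/2}h/(B\log N)\to0$.
\item[(ii)] PAVI satisfies $\Err\to0$ for every admissible potential with bounded coupling if and only if $Nh/B\to0$.
\item[(iii)] The shuffled scheme satisfies $\Err\to0$ for every admissible potential.
\end{enumerate}
In \textup{(i)} and \textup{(ii)}, the conditions are already necessary in dimension $m=4$.
\end{theorem}

\begin{proof}
Sufficiency and (iii) follow from Theorem~\ref{thm:ldp} and Lemma~\ref{lem:ergodic}. Suppose that the ratio in (i) or (ii) is at least $\theta>0$ along a subsequence. Take $\rho=\frac12$ or $\rho=0$, respectively, and let $\lambda^2=\theta_0/\theta$. If $X$ is PAVI for the potential $V_\rho(\lambda\,\cdot)$ with step size $h$, then $\lambda X$ is PAVI for $V_\rho$ with step size $\lambda^2h$. The minimizers scale in the same way. Theorem~\ref{thm:failure} gives $\liminf\Err\ge1/(4\lambda)$ along the subsequence.
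\end{proof}

The benchmark also shows that the residual in \cite[Corollary~7.6]{NV} has the correct order for large $\beta$.

\begin{corollary}\label{cor:floor}
There are constants $\alpha,L,\beta_1,c>0$ with the following property. For every integer $r\ge1$, some potential with bounded coupling and parameters $(\alpha,\beta,L)$, where $\beta=r\beta_1$, satisfies
\[
c\sqrt{\beta/\alpha}\le\liminf\Err\le\limsup\Err\le\sqrt{12\beta/\alpha}
\]
along every schedule with $Nh/B\ge\theta_0$. Such schedules may have $B\to\infty$.
\end{corollary}

\begin{proof}
Let $(\alpha,\beta_1,L)$ be parameters for $V_0$, and sum $r$ copies of $V_0$ over disjoint blocks of four coordinates. The defect bounds add, the blocks of PAVI are independent copies of PAVI for $V_0$, and the minimizers are products of block minimizers. Theorem~\ref{thm:failure} gives $\liminf\Err^2\ge r/16$. The upper bound is that of \cite{NV}.
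\end{proof}

\section{Discussion}\label{sec:discussion}

A shared batch gives an unbiased drift whose effect on bounded time intervals vanishes as $h\to0$. It can nevertheless decide which state dominates the invariant law, because that depends on the relative cost of rare events. Theorem~\ref{thm:main} gives the exact batch size needed to prevent this over each of the two classes, and it shows that shuffling removes the constraint.

The results have two limitations.
\begin{enumerate}
\item[(i)] They concern the invariant law for a fixed potential. We prove no mixing-time bound and no rate for $\Err\to0$. A run of practical length may remain near the stationary point selected by its initialization.
\item[(ii)] Necessity is a worst-case statement. Individual potentials, such as the strongly convex ones, are consistent along every schedule. The constants in \eqref{eq:spike} were chosen to shorten the proof and are far too large for simulation.
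\end{enumerate}
It remains open to identify the rate function at the two critical scalings, where both sources of noise should contribute to it.

\appendix

\section{Auxiliary facts}\label{app}

The following martingale estimate was used in Section~\ref{sec:comparison}.

\begin{lemma}\label{lem:martingale}
Let $(S_j)$ be a martingale in a Euclidean space with deterministic $S_0$. Let $c>0$ and $r^2=c^2+\|S_0\|^2$. Suppose that the increments have norm at most $ar$ and conditional second moment at most $vr^2$. Then, for every integer $k\ge2$,
\[
\E\bigl(c^2+\|S_n\|^2\bigr)^k\le r^{2k}\exp\bigl(4nk^2ve^{2ka}\bigr).
\]
\end{lemma}

\begin{proof}
The function $\psi(y)=(c^2+\|y\|^2)^{1/2}$ is $1$-Lipschitz, and the Hessian of $\psi^{2k}$ is at most $4k^2\psi^{2k-2}$ times the identity. Put $\gamma=2k^2ve^{2ka}$. By Taylor's formula, the conditional expectation of $\psi(S_{j+1})^{2k}-\psi(S_j)^{2k}$ is at most
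\[
2k^2vr^2\bigl(\psi(S_j)+ar\bigr)^{2k-2}\le\gamma\max\{\psi(S_j),r\}^{2k}\le\gamma\bigl(\psi(S_j)^{2k}+r^{2k}\bigr).
\]
Hence $\E\psi(S_n)^{2k}\le(2e^{n\gamma}-1)r^{2k}\le e^{2n\gamma}r^{2k}$.
\end{proof}

We also used the following known results.

\smallskip\noindent\emph{Wang's Harnack inequality} \cite{W}. If $\nabla^2H\ge-LI$, the semigroup $Q_t$ of \eqref{eq:Y} satisfies, for bounded measurable $g\ge0$ and $\lambda>1$,
\begin{equation}\label{eq:harnack}
(Q_tg(x))^\lambda\le Q_t(g^\lambda)(y)\,
\exp\Bigl(\frac{\lambda L\,N\|x-y\|^2}{2(\lambda-1)(1-e^{-2Lt})}\Bigr).
\end{equation}

\smallskip\noindent\emph{Transport and Fisher information.} Let $\nu\propto e^{-f}$ on $\R$, where $f$ is within $K$ in the supremum norm of a $c$-strongly convex function. The Bakry--\'Emery, Holley--Stroock, and Otto--Villani theorems \cite[Chapters~5 and~9]{BGL} give, for probability laws $\tilde\nu$ with positive $C^1$ density relative to $\nu$,
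\begin{equation}\label{eq:WI}
\cW^2(\tilde\nu,\nu)\le C(c,K)\int\Bigl|\Bigl(\log\frac{\mathrm d\tilde\nu}{\mathrm d\nu}\Bigr)'\Bigr|^2\dd\tilde\nu .
\end{equation}

\smallskip\noindent\emph{Limit points of the flow} \cite[Theorem~2.4]{L}. Suppose that $V$ has bounded continuous second derivatives and that $\langle x,\nabla V(x)\rangle\ge c|x|^2-C$. For every product law $q$ with finite second moment and every sequence $t_n\to\infty$, a subsequence of $\Phi_{t_n}q$ converges weakly to a product law $a$ with $a^i\propto e^{-\barV_i(\cdot,a)}$ for all $i$.

\smallskip\noindent\emph{Stratification} (\L ojasiewicz; see \cite[Section~2]{BM}). The common zero set of finitely many real-analytic functions on an open subset of $\R^n$ is a locally finite union of connected analytic submanifolds.

\smallskip\noindent\emph{Subsequential large deviations} \cite[Lemma~4.1.23]{DZ}. An exponentially tight sequence of laws on a Polish space has a subsequence that satisfies the LDP with a good rate function.

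\end{document}
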